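# DETERMINISTIC MATRIX-VECTOR METHODS FOR RESOURCE SHARING NEED NEARLY ln³ n COORDINATION STEPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear resource-sharing problem asks for a probability vector in each of $K$ blocks that minimizes the largest of $M$ nonnegative loads. Let $n$ bound all dimensions. At fixed relative accuracy, known parallel methods use about $\ln^2 n$ matrix-vector products for one block and about $\ln^3 n$ for many blocks. We prove that both exponents are optimal for deterministic methods that access the matrix only through such products. The lower bounds are $\Omega((\ln n/\ln\ln n)^2)$ and $\Omega((\ln n/\ln\ln n)^3)$ steps, even with $n^{1/7}$ products per step. For one block and accuracy $n^{-1/14}\le\varepsilon\le1/4$, the bound gains a factor $\varepsilon^{-1}$ and is within $O((\ln\ln n)^2)$ of the best known algorithm. The same construction shows that randomized distributed algorithms need $\Omega((\ln\Delta/\ln\ln\Delta)^2)$ rounds to approximate a minimum dominating set within any fixed power of $\ln\Delta$, on sufficiently large graphs of degree at most $\Delta$.

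## 1. Introduction.

Parallel methods for linear programs with nonnegative coefficients alternate between two operations. They compute the loads that a trial solution puts on the resources, and they compute the costs of the activities at trial prices. Each operation parallelizes well, so the parallel time is governed by the number of alternations. The known bounds on this number contain two logarithms of the problem size for one block, and three for many blocks. In this paper we show that deterministic methods of this kind need all of these logarithms, up to factors of $\ln\ln n$.

**1.1. The problem.** Let $A=[A^1\cdots A^K]$, where each $A^k$ is a nonnegative $M\times N$ matrix. We consider

$$(\mathcal P):\qquad \lambda^*(A)=\min\Big\{\lambda\ \Big|\ \sum_{k=1}^K A^kx^k\le\lambda e,\quad x^k\ge0,\ e^Tx^k=1,\ k=1,\dots,K\Big\},$$

where $e$ is the vector of all ones. The rows are *coupling constraints*, and the columns of $A^k$ are the *activities* of block $k$. This is the problem of Grigoriadis and Khachiyan [3] with linear functions and simplices as blocks. For $K=1$ it is a nonnegative matrix game, equivalent to a pure packing program and its covering dual. For general $K$, testing whether $\lambda^*\le1$ is a mixed packing and covering problem.

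Our lower bounds hold for the following decision problem, where $\alpha>1$:

$$(\mathcal P_\alpha):\qquad\text{distinguish }\lambda^*(A)\le1\text{ from }\lambda^*(A)\ge\alpha .$$

They therefore apply to approximating the value. With one more product to evaluate the output, they also apply to computing an approximate primal or dual solution.

**1.2. Coordination by products.** A *matrix-vector method* knows $K$, $M$ and $N$, and learns about $A$ in *coordination steps*. In each step it submits a batch of real vectors $x$ and $p$, of arbitrary sign, and receives the exact products $Ax$ and $A^Tp$. Computation between steps is unrestricted.

Grigoriadis and Khachiyan [3] solved the convex version of $(\mathcal P)$ to relative accuracy $\varepsilon$ in $O(K\ln M(\varepsilon^{-2}+\ln K))$ rounds of calls to block solvers. For a matrix game with entries in $[1,2]$, their scheme is a matrix-vector method with $O(\varepsilon^{-2}\ln M)$ steps. For arbitrary nonnegative entries, however, their block problems are themselves linear programs. Lower bounds for methods based on block solvers were proved in [4] and by Klein and Young [5]. Those bounds do not cover general matrix-vector methods.

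Luby and Nisan [10] removed the dependence on the range of the entries for $K=1$, using $O(\ln^2n)$ steps at fixed accuracy when all dimensions are at most $n$. Young [14] solved mixed packing and covering feasibility problems in $O(\ln^3n)$ steps. Allen-Zhu and Orecchia [1] and Mahoney, Rao, Wang and Zhang [11] improved the respective dependence on $\varepsilon$, with the same powers of $\ln n$.

Recently, Diakonikolas and Kornowski [2] gave a deterministic method for $K=1$ with $O(\varepsilon^{-1}\ln n\ln(n/\varepsilon))$ products. They also proved a deterministic lower bound $\Omega(\varepsilon^{-1}\ln\varepsilon^{-1})$ on instances of size polynomial in $1/\varepsilon$, which leaves a gap of one logarithm. We know of no earlier lower bound in this model that grows faster than $\ln n$ at fixed accuracy.

A similar gap occurs in distributed computation. On graphs of degree at most $\Delta$, Kuhn and Wattenhofer [8] approximate a minimum dominating set within an expected factor $O(k\Delta^{2/k}\ln\Delta)$ in $O(k^2)$ rounds. This gives a polylogarithmic factor in $O((\ln\Delta/\ln\ln\Delta)^2)$ rounds. The lower bound of Kuhn, Moscibroda and Wattenhofer [7] is $\Omega(\ln\Delta/\ln\ln\Delta)$.

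**1.3. Results.** Let $M=N=n$ be large, and consider deterministic matrix-vector methods with at most $n^{1/7}$ products per step. Let $2\le\alpha\le n^c$, where $c>0$ is a small absolute constant, and put $\ell=\ln n/\ln(\alpha\ln n)$. We show that $(\mathcal P_\alpha)$ requires

$$\Omega(\ell^2)\ \text{ steps for }K=1,\qquad\Omega(\ell^3)\ \text{ steps for }K=n.\tag{1.1}$$

At fixed accuracy, the step counts of [10] and [14] are thus optimal up to powers of $\ln\ln n$, and mixed packing and covering is strictly harder than pure packing in this model. For $\alpha\ge\ln^9n$ we give an algorithm that matches both bounds in (1.1) up to constant factors.

For $K=1$ and $n^{-1/14}\le\varepsilon\le1/4$, we show that $(\mathcal P_{1+\varepsilon})$ requires

$$\Omega\left(\frac1\varepsilon\Big(\frac{\ln n}{\ln\ln n}\Big)^2\right)\tag{1.2}$$

steps. This reduces the gap left in [2] to $O((\ln\ln n)^2)$ throughout that range.

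Finally, for $2\le\alpha\le\Delta^c$, a randomized distributed algorithm with unbounded messages needs

$$\Omega\left(\Big(\frac{\ln\Delta}{\ln(\alpha\ln\Delta)}\Big)^2\right)\tag{1.3}$$

rounds to find a dominating set of expected size at most $\alpha$ times the minimum. The number of vertices is unrestricted here. By [8], this bound is tight for $\alpha\ge\ln^3\Delta$.

Several ingredients come from earlier work. Hiding new information orthogonally to past queries is the resisting-oracle technique of Nemirovsky [12], applied to matrix games in [6] and [2]. Hiding a class of constraints inside a geometrically larger class is an idea of [7]. Our algorithm adapts the two nested loops of [8]. The new ingredient is a construction in which the delays caused by rare constraints, rare activities and rare blocks multiply.

Section 2 reduces the lower bounds to the construction of two small, nearly identical instances. Section 3 develops the building blocks. Sections 4 and 5 prove (1.1) and (1.2). Section 6 gives the matching algorithm, Section 7 proves (1.3), and Section 8 discusses the scope of the results.

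## 2. Graded kernels and a resisting oracle.

Fix an integer $T\ge2$. A *timed space* is a finite probability space with partitions indexed by $t=0,\dots,T$. Each partition refines the preceding one, and the last consists of singletons. Points are called *types*, and the parts of partition $t$ are *$t$-cells*. A function is *known at time $t$* if it is constant on $t$-cells.

We use three timed spaces: $\mathcal I$ for rows, $\mathcal Z$ for blocks, and $\mathcal O$ for activities. Give $\Omega=\mathcal Z\times\mathcal O$ the product measure and product cells. A *kernel* is a function $a:\mathcal I\times\Omega\to\mathbb R_+$. Let $R_t$ denote averaging over $t$-cells of $\mathcal I$, and $E_t$ averaging over $t$-cells of $\Omega$. The kernel is *graded* if

$$E_ta=R_{t+1}E_ta,\qquad R_ta=E_{t+1}R_ta,\qquad 0\le t<T.\tag{2.1}$$

In words, multiplying by a function known at time $t$ produces a function known at time $t+1$. Two graded kernels $a_0,a_1$ on the same spaces are *twins* if

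$$E_ta_0=E_ta_1,\qquad R_ta_0=R_ta_1,\qquad0\le t\le T-2.\tag{2.2}$$

A *plan* is a probability distribution $\xi$ on $\Omega$ whose marginal on $\mathcal Z$ is the given measure. Write $\langle\phi,\xi\rangle$ for the expectation of $\phi$ under $\xi$, and set

$$\lambda(a)=\min_\xi\max_{i\in\mathcal I}\ \langle a(i,\cdot),\xi\rangle .$$

We need the following standard rounding fact, a form of the Shapley–Folkman lemma [13].

**Lemma 1.** Let masses $w_j\ge0$, vectors $v^1,\dots,v^q$, and a probability vector $(\pi_1,\dots,\pi_r)$ be given. There are $w_{js}\ge0$ with $\sum_sw_{js}=w_j$ such that

$$\sum_jv^i_jw_{js}=\pi_s\sum_jv^i_jw_j\qquad\text{for all }i,s,$$

and at most $qr$ indices $j$ have more than one positive $w_{js}$.

*Proof.* Discard the indices with $w_j=0$, and suppose $J$ indices remain. The conditions define a polytope containing the point $w_{js}=\pi_sw_j$. A vertex has at most $J+qr$ positive coordinates, and each index accounts for at least one. ∎

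**Lemma 2.** Let $S=n^{1/7}$. Suppose that $a_0,a_1$ are twins bounded by $S$, that $T+1\le S$, and that every type in $\mathcal I,\mathcal Z,\mathcal O$ has probability at least $1/S$. Let $M=N=n$, and take $K=1$ if $|\mathcal Z|=1$ and $K=n$ otherwise. For any deterministic method making at most $T-1$ steps of at most $S$ products each, there are nonnegative matrices $A_0,A_1$ that give it identical answers and satisfy

$$\lambda(a_\iota)\le\lambda^*(A_\iota)\le\lambda(a_\iota)+1/S,\qquad\iota=0,1.$$

If $K=1$, then $\lambda^*(A_\iota)=\lambda(a_\iota)$.

*Proof.* We assign a distribution $\mu_m$ on $\mathcal I$ to each row $m$, a distribution $\nu_k$ on $\mathcal Z$ to each block $k$, and a distribution $\omega_{kj}$ on $\mathcal O$ to activity $j$ of block $k$. For $a\in\{a_0,a_1\}$ the matrix is

$$A^k_{mj}=\frac1K\sum_{i,z,o}\mu_m(i)\,\nu_k(z)\,\omega_{kj}(o)\,a(i,z,o).\tag{2.3}$$

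Vectors $p$ and $x$ induce the signed measures

$$\hat p(i)=\sum_mp_m\mu_m(i),\qquad\hat x(z,o)=\frac1K\sum_{k,j}x^k_j\,\nu_k(z)\,\omega_{kj}(o).$$

The distributions are fixed gradually. After receiving the queries of step $t$, we divide the masses of each $(t-1)$-cell among its $t$-cells by Lemma 1, with $\pi$ the conditional probabilities of these cells. The test vectors are $e$ and the following, for all queries received so far:

- for rows, the vectors $p$;
- for the activities of block $k$, the vectors $x^k$;
- for blocks, the vectors $v_k=\sum_jx^k_j\omega_{kj}(O)$, one for each query $x$ and each $(t-1)$-cell $O$ of $\mathcal O$.

The masses of the $0$-cells are fixed in the same way, using only $e$. After the method stops, we continue to time $T$ without new queries.

These conditions make every $\hat p$ split in proportion to the conditional probabilities. The same holds for every $\hat x$: if $Z'\subseteq Z$ and $O'\subseteq O$ are successive cells, then

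$$\hat x(Z'\times O')=\Pr(O'\mid O)\,\frac1K\sum_k\nu_k(Z')v_k=\Pr(O'\mid O)\Pr(Z'\mid Z)\,\hat x(Z\times O).$$

Hence a query made in step $t$ induces a measure whose density is known at time $t-1$. For such queries, (2.3) gives

$$(Ax)_m=\sum_{i,z,o}\mu_m(i)\,\hat x(z,o)\,(E_{t-1}a)(i,z,o),$$

$$(A^Tp)_{kj}=\frac1K\sum_{i,z,o}\nu_k(z)\,\omega_{kj}(o)\,\hat p(i)\,(R_{t-1}a)(i,z,o).$$

By (2.1), both expressions depend only on masses of $t$-cells, which have been fixed. The oracle can therefore answer step $t$ immediately. By (2.2), its answers are correct for both kernels when $t\le T-1$.

It remains to compare the values. Call a row, block or activity *pure* if its distribution is a point mass. Each use of Lemma 1 involves at most $S^3$ test vectors, each of the three spaces has at most $S$ cells at any time, and there are at most $S$ times. So at most $S^5$ rows, $S^5$ blocks, and $S^5$ activities per block are impure. The test vector $e$ gives each row type total mass at least $n/S=S^6$. Thus every row type has a pure row. Likewise, every block has a pure activity of every type.

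If $x$ is feasible for the blocks, then $\hat x$ is a plan. The pure rows then give $\lambda^*(A)\ge\lambda(a)$. Conversely, take an optimal plan and let each pure block follow its conditional distribution, using pure activities. At most a fraction $\Pr(z)$ of the blocks are pure of type $z$, so these blocks load each row by at most $\lambda(a)$. The impure blocks add at most $S^5\cdot S/n=1/S$. When $K=1$ there are none. ∎

## 3. Ladders.

We now describe how to produce graded kernels from functions on $\Omega$. Fix integers $b\ge2$ and $W\ge b+1$, and put

$$G=W-1,\qquad H=W^2 .$$

A *ladder* is a sequence of nonnegative functions $\Phi_0,\dots,\Phi_h$ on $\Omega$, called *rungs*, with times $1\le t_1<\dots<t_h\le T$, such that

(L1) $\Phi_0$ is known at time $0$, and $\Phi_r$ is known at time $t_r$;

(L2) $E_t\Phi_r=E_t\Phi_{r-1}$ whenever $0\le t\le t_r-2$;

(L3) $\Phi_r\le H\Phi_{r-1}$.

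**Lemma 3.** A collection of $J$ ladders, each with at most $h+1$ rungs, defines a timed space $\mathcal I$ and a graded kernel $a$ with the following properties.

(a) Every row type has probability at least $J^{-1}H^{-h}$, and $a$ is at most twice the largest value of a rung.

(b) Every rung is a convex combination of the functions $a(i,\cdot)$.

(c) If all rungs of a ladder have the same expectation under a plan, then so do all rows belonging to that ladder.

(d) Two collections that differ only in one top rung, whose time is $T$, define twins.

*Proof.* A row type consists of a uniformly chosen ladder and a depth $\rho$. For a ladder $\Phi_0,\dots,\Phi_h$, the depth lies in $\{0,\dots,h\}$ and $\Pr(\rho\ge r)=H^{-r}$. The ladder is revealed at time $0$, and whether $\rho\ge r$ is revealed at time $t_r$. Define

$$a(\rho,\cdot)=\frac{H\Phi_\rho-\Phi_{\rho+1}}{H-1}\quad(\rho<h),\qquad a(h,\cdot)=\Phi_h.\tag{3.1}$$

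This is nonnegative by (L3), and (a) and (c) are immediate. We can rewrite (3.1) as

$$a(\rho,\cdot)=\Phi_0+\sum_{r=1}^hu_r(\rho)\,(\Phi_r-\Phi_{r-1}),\tag{3.2}$$

where $u_r$ equals $1$ for $\rho\ge r$, equals $-1/(H-1)$ for $\rho=r-1$, and is zero otherwise. The function $u_r$ is known at time $t_r$ and has mean zero given $\min\{\rho,r-1\}$. Thus $\Phi_r$ is the average of the rows of depth at least $r$, which proves (b).

By (L2), $E_t$ annihilates the terms of (3.2) with $t_r\ge t+2$. In the remaining terms $u_r$ is known at time $t+1$. Similarly, $R_t$ annihilates the terms with $t_r>t$, and the remaining rungs are known at time $t$. This proves (2.1). In (d), the kernels differ in one term with $t_r=T$, and both operators annihilate it for $t\le T-2$. ∎

Our ladders are built from *stages*. A stage starting at time $t$ uses two random variables, independent of all other information:

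- an *entry bit* $\beta$, equal to $1$ with probability $1/W$ and revealed at time $t$;
- a *clock* $\kappa$, uniform on $\{1,\dots,b+1\}$, for which the event $\kappa=r$ is revealed at time $t+r$, $r=1,\dots,b$.

It also uses a function $w\ge0$ known at time $0$, and a function $V$ known at time $t-1$ that equals $0$ or $w$ at each point. For $t=0$ we instead take $V=w$ and $\beta=1$. Put $U=V\beta$ and

$$\chi_r=\mathbf 1[\kappa<r]+(b+2-r)\,\mathbf 1[\kappa=r],\qquad r=1,\dots,b.$$

Then $\chi_r$ is known at time $t+r$, $E_{t+r-1}\chi_r=1$, and $\chi_r=0$ when $\kappa=b+1$. Define

$$\Psi(\chi)=w-V+U+GU\chi.\tag{3.3}$$

We call $GU\chi$ the *signal*. The remaining part $w-V+U$ is nonnegative. All timing assumptions, including those in the next lemma, are needed only on the support of $w$.

**Lemma 4.** Let the *exit factor* $\chi$ satisfy $0\le\chi\le W$ and $E_{t+b-1}\chi=1$, and be known at time $t+b+1$. Then

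$$w,\ \Psi(\chi_1),\ \dots,\ \Psi(\chi_b),\ \Psi(\chi)$$

is a ladder with times $t+1,\dots,t+b+1$.

*Proof.* Property (L1) is clear. For the first increment, (L2) is vacuous if $t=0$. Otherwise

$$E_{t-1}(\Psi(\chi_1)-w)=-V+(1+G)\,E_{t-1}U=0.$$

Write $\chi_{b+1}=\chi$. For $r\ge2$ the increment is $GU(\chi_r-\chi_{r-1})$. At time $t+r-2$ the function $U$ is known and both $\chi_r$ and $\chi_{r-1}$ have conditional mean one. This proves (L2).

Where $U>0$ we have $U=V=w$, so all rungs lie between $w$ and $(1+GW)w\le Hw$. Where $U=0$, every rung after the first equals $w-V\le w$. This proves (L3). ∎

A stage thus postpones a large load on the support of $U$ for $b$ steps. During that time, an activity with $\kappa=b+1$ avoids the signal altogether.

## 4. One block and many blocks.

We arrange $b$ consecutive stages on increasingly rare activities. We then repeat this arrangement $B$ times on increasingly rare blocks.

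**Lemma 5.** For $1\le B\le b$ there are twins with $T=Bb(b+1)$ such that

$$\lambda(a_0)\le1,\qquad\lambda(a_1)\ge\frac{G}{Bb}.$$

The kernels and $T+1$ are at most $W^{6b}$, and all types have probability at least $W^{-6b}$. If $B=1$, then $|\mathcal Z|=1$.

*Proof.* **Types.** A block type consists of bits $\zeta_1,\dots,\zeta_{B-1}$, and we put $\zeta_0=1$. An activity type consists of a uniform *family* $d\in\{0,\dots,B-1\}$, bits $\beta_2,\dots,\beta_b$, and clocks $\kappa_1,\dots,\kappa_b$. All these variables are independent, and each random bit equals $1$ with probability $1/W$. The family is revealed at time $0$. Let $F_d$ be the indicator of family $d$.

For $s=1,\dots,b$, stage $(d,s)$ starts at time $(db+s-1)(b+1)$. Its clock is $\kappa_s$. Its entry bit is $\zeta_d$ if $s=1$, and $\beta_s$ otherwise. The bits and clocks of an activity are revealed during the stages of its own family. The stage uses

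$$w=W^dF_d,\qquad U=W^dF_d\,\zeta_1\cdots\zeta_d\,\beta_2\cdots\beta_s,$$

and $V$ is the same product with the entry bit omitted.

**Ladders.** The exit factor of stage $(d,s)$ is

$$\chi=\frac WG(1-\beta_{s+1})\quad\text{if }s<b,\qquad\chi=W\zeta_{d+1}\quad\text{if }s=b,\ d<B-1.$$

In the last stage $(B-1,b)$ we take $\chi=\chi_b$ for $a_0$ and $\chi=1$ for $a_1$. Each choice satisfies the hypotheses of Lemma 4.

We extend the ladder of stage $(d,s)$ as follows. For each of $\zeta_{d+1},\dots,\zeta_{B-1}$ not already present in its signal, in order, add a rung in which the signal is multiplied by $W$ times that bit. The time of the new rung is the time at which the bit is revealed. The multiplier has conditional mean one and is at most $W$, so (L1)–(L3) still hold. Lemma 3(d) now gives twins $a_0,a_1$.

**The value of $a_0$.** Call an activity type *good* if all its bits equal $1$ and all its clocks equal $b+1$. Let each block use the good type of family $d$, where $d\le B-1$ is the largest index with $\zeta_0=\dots=\zeta_d=1$. On the support of this plan every signal vanishes and $V=U$. Thus every rung of stage $(d,s)$ equals $W^dF_d$ there. Family $d$ is used with probability at most $W^{-d}$, so Lemma 3(c) gives $\lambda(a_0)\le1$.

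**The value of $a_1$.** Put $D=W^{B-1}\zeta_1\cdots\zeta_{B-1}$. The top rung of ladder $(d,s)$ is at least its signal, which equals

$$W\,DF_d\,\beta_2\cdots\beta_s(1-\beta_{s+1})\quad(s<b),\qquad G\,DF_d\,\beta_2\cdots\beta_b\quad(s=b).$$

The factors involving the $\beta$'s sum to one over $s$, and the $F_d$ sum to one over $d$. So the $Bb$ top rungs sum to at least $GD$. Since $D$ depends only on the block type, $\langle D,\xi\rangle=1$ for every plan. Lemma 3(b) gives $\lambda(a_1)\ge G/(Bb)$.

**Sizes.** There are at most $W^2$ ladders, each with at most $2b+1$ rungs, so row types have probability at least $W^{-4b-2}$. Activity and block types have probability at least $W^{-2b-1}$. Every rung is at most $W^{B+1}$, and $T+1\le W^3$. ∎

**Theorem 1.** There is an absolute constant $c>0$ such that the following holds for all sufficiently large $n$ and $2\le\alpha\le n^c$. Let $M=N=n$ and $\ell=\ln n/\ln(\alpha\ln n)$. A deterministic matrix-vector method for $(\mathcal P_\alpha)$ with at most $n^{1/7}$ products per step needs, in the worst case, at least $c\ell^2$ steps if $K=1$, and at least $c\ell^3$ steps if $K=n$.

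*Proof.* Take $W=\lceil4\alpha\ln^2n\rceil$ and $b=\lfloor\ln n/(42\ln W)\rfloor$. For small $c$ and large $n$ we have $b\ge2$ and $b=\Theta(\ell)$. Also $W\ge b+1$ and $W^{6b}\le n^{1/7}$. Apply Lemmas 5 and 2 with $B=1$ or $B=b$. A method with fewer than $Bb(b+1)$ steps cannot distinguish two matrices with

$$\lambda^*(A_0)\le2,\qquad\lambda^*(A_1)\ge G/b^2\ge2\alpha.$$

Running the same argument with both kernels halved proves the theorem. ∎

## 5. Dependence on the accuracy.

For one block we can also run $L$ families in succession, if we accept a gap of order $1/L$. Every family now carries part of the solution. The last stage of each family forces the solution into the first stage of the next.

**Theorem 2.** Let $K=1$, let $M=N=n$ be sufficiently large, and let $n^{-1/14}\le\varepsilon\le1/4$. A deterministic matrix-vector method for $(\mathcal P_{1+\varepsilon})$ with at most $n^{1/7}$ products per step needs $\Omega(\varepsilon^{-1}(\ln n/\ln\ln n)^2)$ steps in the worst case.

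*Proof.* Let $L=\lfloor1/(4\varepsilon)\rfloor$ and $W=b+1$, where $b$ is the largest integer with $(b+1)^{6b}\le n^{1/14}$. Then $b=\Theta(\ln n/\ln\ln n)$. Put $T=Lb(b+1)$.

**Construction.** There is one block type. An activity type has a uniform family $d\in\{0,\dots,L-1\}$, bits $\beta_1,\dots,\beta_b$ and clocks $\kappa_1,\dots,\kappa_b$. These are distributed as before, except that $\beta_1=1$ in family $0$. Stage $(d,s)$ starts at time $(db+s-1)(b+1)$ and has entry bit $\beta_s$ and clock $\kappa_s$. It uses

$$w=F_d,\qquad V=U_{d,s-1},\qquad U=U_{d,s},\qquad\text{where }U_{d,s}=F_d\,\beta_1\cdots\beta_s .$$

For $s<b$, use Lemma 4 with exit factor $(1-\beta_{s+1})W/G$. In the last stage $(L-1,b)$, use $\chi_b$ for $a_0$ and $1$ for $a_1$. For stage $(d,b)$ with $d<L-1$, use the ladder

$$\Phi_0=\frac{F_d+GF_{d+1}}W,\qquad\Phi_r=\frac{\Psi(\chi_r)+GF_{d+1}}W\quad(1\le r\le b),$$

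$$\Phi_{b+1}=\frac{\Psi(1)}W+F_{d+1}(1-\beta_1).\tag{5.1}$$

On family $d$ this is a multiple of a ladder from Lemma 4. On family $d+1$ the only change is from $G/W$ to $1-\beta_1$. It occurs when $\beta_1$ is revealed and preserves the conditional mean. So (L1)–(L3) hold.

Multiply all ladders by $L$ and let $a_0,a_1$ be the resulting twins. The kernels, $T+1$, and the reciprocals of all type probabilities are at most $LW^{6b}\le n^{1/7}$. Below, rungs are written without the factor $L$, and $[\phi]$ denotes $L\langle\phi,\xi\rangle$.

**The value of $a_0$.** Put mass $1/L$ on the good type of each family. Then $[\Phi]=1$ for every rung; in (5.1) this follows from $1+G=W$. Hence $\lambda(a_0)\le1$.

**The value of $a_1$.** Take an optimal plan, with value $\lambda$. By Lemma 3(b), $[\Phi]\le\lambda$ for every rung. Define

$$m_d=[F_d],\qquad\delta_d=\lambda-m_d,\qquad l_{d,s}=[U_{d,s-1}-U_{d,s}],\qquad Q_d=\frac1W\Big(G\sum_{s=1}^bl_{d,s}+l_{d,b}\Big).$$

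Each $F_d$ is a rung, so $\delta_d\ge0$. Moreover $\sum_d\delta_d=L(\lambda-1)$, so $\lambda\ge1$.

For $s<b$, the top rung of stage $(d,s)$ gives

$$Wl_{d,s+1}-l_{d,s}\le\delta_d .$$

Summing over $s<b$ and dividing by $W$ yields

$$Q_d\le l_{d,1}+\delta_d.\tag{5.2}$$

In stage $(d,b)$ we have

$$[\Psi(1)]=m_d-l_{d,b}+G\Big(m_d-\sum_sl_{d,s}\Big)=W(m_d-Q_d).$$

The rung (5.1) therefore gives $m_d-Q_d+l_{d+1,1}\le\lambda$. With (5.2), this implies

$$l_{d+1,1}\le l_{d,1}+2\delta_d,\qquad d<L-1.\tag{5.3}$$

The top rung of the last stage gives $m_{L-1}-Q_{L-1}\le\lambda/W$. Since $l_{0,1}=0$, inequalities (5.2) and (5.3) show that

$$\frac12\le\lambda\Big(1-\frac1W\Big)\le\delta_{L-1}+Q_{L-1}\le2\sum_{d}\delta_d=2L(\lambda-1).$$

Thus $\lambda(a_1)\ge1+1/(4L)\ge1+\varepsilon$. Lemma 2 preserves both values exactly when $K=1$, so at least $T$ steps are needed. ∎

## 6. A matching algorithm.

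Let $K,M,N\le n$. In this section $W\in[2,n]$ is a real parameter, and

$$h=\lceil7\ln n/\ln W\rceil,\qquad g=(h+1)(2h+1).$$

We first compute the column sums $A^Te$. Let $\lambda_0$ be the sum over blocks of the smallest column sum in each block. Then $\lambda^*\le\lambda_0\le n\lambda^*$. If $\lambda_0=0$ we are done; otherwise we scale so that $\lambda_0=1$.

Delete the columns whose sums exceed $2n$. An optimal solution has $e^TAx\le n$, so it puts total mass at most $1/2$ on them. The new optimal value $\lambda'$ thus satisfies $\lambda'\le2\lambda^*$ and $1/n\le\lambda'\le1$.

The following procedure takes a set $\mathcal K$ of blocks and a threshold $\mu\ge n^{-3}$. We write $1_J$ for the indicator vector of $J$.

**Algorithm $\mathcal S(\mathcal K,\mu)$:**

*Step 0.* (Initialization.) Let $J$ contain all columns of the blocks in $\mathcal K$, and set $y=0$. Perform Steps 1 and 2 for $s=-h,\dots,0$.

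*Step 1.* (Service.) Record the trial vector $x=W^s1_J$. For each block with $e^Tx^k\ge1$, fix $x^k/e^Tx^k$ as its solution, declare it *served*, and remove its columns from $J$.

*Step 2.* (Pricing.) For $r=-h,\dots,h$, compute $I=\{m\mid W^s(A1_J)_m>\mu\}$, add $W^r1_I$ to $y$, and remove from $J$ every column $j$ with $W^r(A^T1_I)_j\ge1$. ∎

**Lemma 6.** Algorithm $\mathcal S$ uses $2g$ products, and every trial vector satisfies $Ax\le W\mu e$. Let $\sigma$ be the largest value of $W^s|J|$ during Step 2. Then $\sigma\le|\mathcal K|$, and at most $gW\sigma\lambda'/\mu$ blocks of $\mathcal K$ remain unserved.

*Proof.* After Step 1 each remaining block has mass less than one, so $\sigma\le|\mathcal K|$.

Whenever $I$ is computed, every $j\in J$ satisfies $W^r(A^T1_I)_j\le W$. For $r=-h$ this follows from the bound on column sums. For larger $r$ it holds because $j$ survived the preceding iteration and $I$ can only shrink. Consequently

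$$\mu W^r|I|\le W^{r+s}\,1_I^TA1_J\le W\sigma.\tag{6.1}$$

At $r=h$ this gives $|I|\le n^{-2}$, so $I$ is empty and $W^sA1_J\le\mu e$. This proves the load bound for the next trial vector. The first trial vector has load at most $2n^3W^{-h}\le\mu$.

At $s=0$ every block with a column in $J$ is served. Hence all columns of an unserved block satisfy $(A^Ty)_j\ge1$. If $x'$ is optimal, the number of unserved blocks is at most $y^TAx'\le\lambda'e^Ty$. Summing (6.1) gives $e^Ty\le gW\sigma/\mu$. ∎

**Theorem 3.** Let $K,M,N\le n$, with $n$ sufficiently large, and let $\ln^9n\le\alpha\le n$. A deterministic matrix-vector method finds a solution of $(\mathcal P)$ of value at most $\alpha\lambda^*/2$ using $O((\ln n/\ln\alpha)^3)$ products. For $K=1$, $O((\ln n/\ln\alpha)^2)$ products suffice.

*Proof.* Take $W=\alpha^{1/9}$. Then $h=O(\ln n/\ln\alpha)$ and $h=O(W)$.

For $K=1$, run $\mathcal S$ once with $\mu=n^{-3}$. The block cannot be served, because $W\mu<\lambda'$. Lemma 6 then gives $\sigma\ge\mu/(gW\lambda')$. Some trial vector has mass at least $\sigma$. After normalization its value is at most $W\mu/\sigma\le gW^2\lambda'$.

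For general $K$, start with $\mu=1/n$ and repeatedly run $\mathcal S$ on the unserved blocks. Multiply $\mu$ by $W$ after any run that leaves more than $|\mathcal K|/W$ blocks unserved. By Lemma 6 this happens only when $\mu<gW^2\lambda'$. So $\mu\le gW^3\lambda'$ throughout, and there are $O(h)$ such runs. Every other run divides the number of unserved blocks by at least $W$, so there are $O(h)$ of those as well.

Each run adds at most $(h+1)W\mu$ to any load. We therefore use $O(h^3)$ products and obtain value $O(h^4W^4)\lambda^*$. In both cases the ratio is $O(W^8)$, which is at most $\alpha/2$ for large $n$. ∎

## 7. Distributed algorithms.

In the LOCAL model, the vertices of a graph have distinct identifiers and exchange messages of unlimited size with their neighbors in synchronous rounds. They may use randomness, and they know the number of vertices and the degree bound $\Delta$. As in [7], we obtain a lower bound from graphs of large girth whose neighborhoods look alike.

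**Theorem 4.** There is an absolute constant $c>0$ such that the following holds for all sufficiently large $\Delta$ and $2\le\alpha\le\Delta^c$. Suppose that an $r$-round randomized algorithm outputs, on every graph of degree at most $\Delta$, a dominating set of expected size at most $\alpha$ times the minimum. Then

$$r\ge c\Big(\frac{\ln\Delta}{\ln(\alpha\ln\Delta)}\Big)^2 .$$

The same bound holds for fractional dominating sets.

*Proof.* Let $W=\lceil8\alpha\ln^2\Delta\rceil$ and $b=\lfloor\ln\Delta/(9\ln W)\rfloor\ge2$. Take the twins of Lemma 5 with $B=1$, so that $\Omega=\mathcal O$ and $T=b(b+1)$. Their rungs are integer-valued. Put

$$\Gamma=(H-1)\,b\,H^{b+1}W^b(b+1)^b\le W^{4b+5}.$$

By (3.1), the numbers $\Gamma\Pr(i)$ and $\Gamma\Pr(o)$, and their products with $a(i,o)$, are integers for both kernels.

**The graphs.** Let $n_0$ be a multiple of $\Gamma W$. For each kernel $a$, take $n_0\Pr(i)$ vertices of each row type $i$ and $n_0\Pr(o)$ vertices of each activity type $o$. Join types $i$ and $o$ by a biregular multigraph, with degree $\Gamma\Pr(o)a(i,o)$ on the row side and $\Gamma\Pr(i)a(i,o)$ on the activity side. Add $n_0/(\Gamma W)$ *hubs*. Each row vertex is adjacent to one hub, and each hub has $\Gamma W\Pr(i)$ neighbors of type $i$. All degrees are at most $\Gamma W^3+1\le W^{9b}\le\Delta$.

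We may assume that the girth exceeds $2T$. Indeed, replace each vertex $v$ by the pairs $(v,X)$, where $X$ is a set of edges, and let an edge $f=uv$ join $(u,X)$ to $(v,X\triangle\{f\})$. This preserves all degrees between types. A cycle in the new graph projects to a closed nonbacktracking walk that uses each edge an even number of times, so the girth at least doubles. Repeat as necessary, and take disjoint copies to equalize the sizes. Call the resulting simple graphs $\mathcal G_0,\mathcal G_1$, and update $n_0$ accordingly.

**Indistinguishability.** Regard the hubs as one additional cell at every time. By (2.1) and (2.2), for $t\le T-2$ the number of neighbors of a vertex in a given $t$-cell depends only on its own $(t+1)$-cell, and is the same in both graphs.

It follows that two vertices in the same $(T-1)$-cell, in either graph, have isomorphic neighborhoods of radius $T-1$. To see this, match their neighbors so as to preserve $(T-2)$-cells, and continue outward, losing one unit of time at each level. Parents already agree in a finer cell, so they can always be matched with each other.

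Assign identifiers and port numbers uniformly at random. If $r\le T-2$, the output distribution of a vertex then depends only on its $(T-1)$-cell. The cells have equal sizes in the two graphs, so the expected size of the output is the same in both.

**The optima.** Let $o^*$ be the good activity type. We have $a_0(i,o^*)=1$ for all $i$. Thus each closed neighborhood in $\mathcal G_0$ contains at most $\Gamma\Pr(o^*)$ of the $n_0\Pr(o^*)$ good vertices. Every fractional dominating set of $\mathcal G_0$ has size at least $n_0/\Gamma$.

Put $\theta=G/b$. By Lemma 5 and the minimax theorem, some probability vector $p$ satisfies $\sum_ip_ia_1(i,o)\ge\theta$ for all $o$. In $\mathcal G_1$, give weight $p_i/(\Gamma\Pr(i)\theta)$ to each row vertex of type $i$, and weight one to each hub. This is a fractional dominating set of size at most $2n_0/(\Gamma\theta)$. By Lovász [9], the minimum dominating set is at most $1+\ln(\Delta+1)$ times the fractional minimum.

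Hence an algorithm with $r\le T-2$ has expected ratio on $\mathcal G_1$ at least

$$\frac{\theta}{2(1+\ln(\Delta+1))}>\alpha .$$

We conclude that $r\ge b(b+1)-1$. ∎

## 8. Remarks.

The three logarithms have separate sources. Rare rows determine the length of a stage, rare activities determine the number of stages in a family, and rare blocks determine the number of families. The delays multiply because each stage uses new rows and each family uses new activities. The three loops of Section 6 correspond to these three kinds of rarity.

**8.1. Scope.** Theorems 1 and 2 concern deterministic methods that see $A$ only through products. They do not bound the parallel time of algorithms that read individual entries. The cubic bound also uses the fact that a product returns the total load $\sum_kA^kx^k$. Obtaining all $K$ load vectors separately counts as $K$ products. Theorem 4 allows randomization, but it is a bound in terms of the degree alone, and its graphs are very large compared with $\Delta$.

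**8.2. Open questions.** At fixed accuracy, factors $(\ln\ln n)^2$ for one block and $(\ln\ln n)^3$ for many blocks remain between the upper and lower bounds. We do not know whether randomized matrix-vector methods obey the same lower bounds on the total number of products. We also leave open the optimal joint dependence on $\varepsilon$ and $n$ for many blocks.
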